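# Regret Lower Bounds for Safe Gaussian Process Bandit Optimization with Few Safe-Set Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In safety-critical applications, each enlargement of the set of permitted actions must be justified by data and can be costly. The guarantees for SGP-UCB (Amani, Alizadeh and Thrampoulidis, 2020) need only one enlargement, at the price of an exploration phase of length proportional to $1/(\lambda_-\epsilon^2)$. We determine how far $K$ enlargements can reduce this price when the optimum is connected to the seed set by actions with safety margin $\epsilon$. For the squared exponential kernel on a cube of dimension $d\ge2$, the optimal price is, up to logarithmic factors,
$$\epsilon^{-2}\exp\Big(\tilde\Theta\big(H\min\{1,H^d/K\}\big)\Big),\qquad H=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)},$$
where $\tilde\Theta$ hides powers of $\log H$. Consequently, near-$\sqrt T$ regret at margin $T^{-1/4}$ takes $(\log T)^{d+1-o(1)}$ batches, whereas $O(\log\log T)$ suffice without constraints. We obtain similar trade-offs for linear and polynomial kernels. The main construction is a fractal necklace of nearly $H^d$ ellipsoids that can be carved out, and blocked at any place, by polynomials of degree $H$.

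## 1 Introduction

In safe bandit optimization, a learner maximizes an unknown reward $f$ and must keep an unknown constraint function $g$ above a threshold at every round. She starts from a seed set known to be safe, and she can try other actions only once her data vouch for them.

Amani et al. (2020) obtained regret bounds for this problem under Gaussian Process (GP) priors. Their algorithm, SGP-UCB, samples the seed set for $T'$ rounds, which suffices to certify the optimal action, and then runs GP-UCB. Its regret is at most $BT'+\sqrt{C_1T\beta_T\gamma_T}$. The second term is the usual cost of unconstrained optimization. The first is the price of safety. It scales as $1/(\lambda_-\epsilon^2)$, where $\lambda_-$ is the least eigenvalue of the seed set's feature covariance and may be extremely small.

One can try to lower this price by expanding the safe set in several stages, so that each stage extrapolates less. In this paper we ask what $K$ stages can achieve. A determinant argument shows that $1/\lambda_-$ can be replaced by $\lambda_-^{-\min\{1,d_g/K\}}$, where $d_g$ is the dimension of the feature space. That argument looks wasteful for smooth kernels on a fixed cube, because it credits each stage with progress in only one of the $d_g$ directions. Our main result is that it is nevertheless essentially tight, for polynomial and squared exponential (SE) kernels in every dimension $d\ge2$. The lower bound holds even when the seed set is a ball of constant radius and the reward is known.

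**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^T\mathbf A\mathbf v$. The first coordinate of $x\in\mathbb R^d$ is its *height* $u=u(x)$, and we write $x=(u,\bar x)$. Let $\mathcal X=[-1,1]^d$ and $\|P\|_\infty=\max_{\mathcal X}|P|$. The class $\mathcal P(n)$ consists of the polynomials with degree at most $n$ and $\|P\|_\infty\le e^n$. Constants $c,C>0$ may change from line to line, and depend only on $d$, the noise level and the length scale.

### 1.1 Problem Statement

The decision set $\mathcal D_0\subset\mathbb R^d$ is finite. At round $t$ the learner plays $x_t$ and observes $f(x_t)$ and $g(x_t)$, each with independent $\mathcal N(0,\sigma^2)$ noise. An action $x$ is safe if $g(x)\ge h$, and a safe seed set $\mathcal D^w$ is given. As in Amani et al. (2020), let $\mathcal D^{\rm s}_\epsilon=\{x\in\mathcal D_0:g(x)\ge h+\epsilon\}$, let $x^*$ maximize $f$ over this set, and let
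$$R_T=\sum_{t\le T}\big(f(x^*)-f(x_t)\big).$$

**Definition 1.** A *$K$-update algorithm* plays only actions in its current *approved set*. This set is initially $\mathcal D^w$ and is replaced at most $K$ times. The actions, the update times and the new sets may depend arbitrarily on past observations and on internal randomness.

The proofs for SGP-UCB certify $x^*$ from the first-phase data alone. Its guarantees therefore persist if its safe set is frozen at round $T'+1$, which is the case $K=1$. An algorithm that commits to its actions in $K$ batches is also a $K$-update algorithm, with the batches as approved sets.

**Goal.** The learner wants small regret, while every approved action must be safe with high probability.

**Regularity Assumptions.** The constraint kernel is $k_g(x,x')=\varphi(x)^T\varphi(x')$, with $k_g(x,x)\le1$. Its RKHS has dimension $d_g$ and norm $\|\cdot\|_{k_g}$. Let $\mathbf\Sigma$ be the average of $\varphi(x)\varphi(x)^T$ over $\mathcal D^w$, and let $\lambda_-=\lambda_{\min}(\mathbf\Sigma)$. From now on $\gamma_T$ denotes the maximal information gain of $k_g$.

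An algorithm is *$\delta$-safe* if it approves an unsafe action with probability at most $\delta$ whenever $\|g\|_{k_g}\le1$ and the seed set is safe. Section 3.3 treats GP priors.

Extra updates are useless when there is nothing to approve on the way to $x^*$. We therefore consider optima that are connected to the seed set.

**Definition 2.** An action is *linked* if it is joined to $\mathcal D^w$ by a sequence of actions in $\mathcal D^{\rm s}_\epsilon$ whose consecutive feature vectors are within distance $\epsilon^2$.

### 1.2 Related work

SafeOpt and StageOpt (Sui et al., 2015, 2018) may update the safe set after every observation. Losalka and Scarlett (2024) remark that the one-shot expansion of SGP-UCB suits only finite-dimensional or very smooth kernels. We show that it has a super-polylogarithmic overhead even for the SE kernel.

Pacchiano et al. (2024) prove a regret lower bound for safe linear bandits that is quadratic in the inverse safety gap. Sridharan and Yoo (2024) prove linear regret when the safe set cannot be expanded. Saligrama (2026) bounds, for a pair of models, the information available before a risky commitment. Our Lemma 1 chains two-point arguments of this familiar kind. We know of no earlier lower bound on the number of safe-set updates in kernel bandits.

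Without constraints, regret of order $\sqrt{T\gamma_T}$ is optimal up to logarithms (Ma and Scarlett, 2026). Li and Scarlett (2022) attain it with $O(\log\log T)$ batches. In reinforcement learning, Huang et al. (2022) prove deployment lower bounds from layers that must be discovered in order, and Theorem 2 is in that spirit. Such constructions are free to choose the feature vectors. In Theorems 3 and 4 the kernel and the cube dictate the features, and the layers must be created by $g$ itself.

Our upper bound combines known tools: uncertainty sampling with fresh data in each batch (Li and Scarlett, 2022), determinant potentials (Abbasi-Yadkori et al., 2011; Huang et al., 2022), and extrapolation by polynomial truncation (Demanet and Townsend, 2016). The lower bound uses barycentric spanners (Awerbuch and Kleinberg, 2008), and it joins the points of a Cantor-type set in order, as Lebesgue's space-filling curve does.

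## 2 A Safe Algorithm with $K$ Updates

The algorithm takes an integer $D\ge1$ and a number $\lambda\in(0,1]$, which play the roles of $d_g$ and $\lambda_-$. Put
$$\beta=\Big(1+\sqrt{2\log(2K|\mathcal D_0|/\delta)}\Big)^2,\qquad \rho=\min\{1,D/K\},\qquad v=\frac{\epsilon^2\lambda^\rho}{256\beta K}.$$

### 2.1 First Phase: Staged exploration

Set $S_0=\mathcal D^w$. For $k=1,\dots,K$, stage $k$ proceeds as follows.

1. Restart the GP model of $g$ from its prior.
2. While some action in $S_{k-1}$ has posterior variance above $v$, play one with the largest variance.
3. With $\mu_k,\sigma_k^2$ the resulting posterior mean and variance, approve $S_k=S_{k-1}\cup\{x:\mu_k(x)-\sqrt\beta\,\sigma_k(x)\ge h\}$.

Posterior variances do not depend on the observed values, so each stage is a single batch.

### 2.2 Second Phase: Optimization

Run any unconstrained algorithm on $S_K$, such as GP-UCB (Srinivas et al., 2010) or the batched algorithm of Li and Scarlett (2022).

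## 3 Regret Analysis

Suppose the first phase lasts at most $T'$ rounds and $x^*\in S_K$. Then $R_T$ is at most $BT'$ plus the unconstrained regret of the second phase, where $B=\max f-\min f$. We study the first term.

**Bounding the exploration cost from above.** Call $(D,\lambda)$ *admissible* if, for every $x\in\mathcal D_0$,

- $\|\varphi(x)\|^2_{(\mathbf\Sigma+v\mathbf I)^{-1}}\le1/\lambda$, and
- $\varphi(x)$ lies within distance $\sqrt{v/K}$ of one fixed subspace of dimension $D$.

In particular, $(d_g,\lambda_-)$ is admissible when $d_g<\infty$ and $\lambda_->0$.

**Theorem 1 (Upper bound).** *Let $(D,\lambda)$ be admissible and let $\epsilon\le\min\{\sigma,1/(4\sqrt\beta)\}$. The algorithm is $\delta$-safe, and with probability at least $1-\delta$ the set $S_K$ contains every linked action. The first phase occupies at most*
$$T'=\frac{2^{10}\sigma^2\beta K^2\gamma_T}{\epsilon^2}\,\lambda^{-\min\{1,D/K\}}$$
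*of the first $T$ rounds.*

The proof is in Appendix A.

**Bounding the exploration cost from below.** We say that an instance $(f,g_0)$ *forces delay $T_0$* if the following hold.

- The seed set is safe, $\|g_0\|_{k_g}\le1$, and an optimal action $x^*$ is linked.
- For every $T$, every $\delta$-safe $K$-update algorithm has $R_T\ge\frac12\min\{T,\lfloor T_0\rfloor\}$ with probability at least $1/2$.

All our lower bounds use the next lemma, proved in Appendix B. It shows that a safe update can rarely cross two barriers at once.

**Lemma 1 (Nested barriers).** *Let $\mathcal D^w=\mathcal A_0\subseteq\dots\subseteq\mathcal A_M\subseteq\mathcal D_0$ with $M\ge K$. Suppose that functions $g_0,\dots,g_M$ satisfy, for each $j\in[M]$,*
$$|g_j-g_0|\le\Delta\ \text{ on }\mathcal A_{j-1},\qquad g_j<h\ \text{ on }\mathcal D_0\setminus\mathcal A_j .$$
*Fix $f$ and a $K$-update algorithm. Let $\delta_j$ be the probability that it approves an unsafe action under $g_j$. Under $g_0$, the probability that it plays outside $\mathcal A_M$ in the first $n$ rounds is at most*
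$$\frac1{M-K+1}\sum_{j=1}^M\Big(\delta_j+\frac{\Delta\sqrt n}{2\sigma}\Big).$$

Our main results concern the **cube problem**. Here $d\ge2$ is fixed and $h=0$. The decision set is the grid $\mathcal D_0=\mathcal X\cap\zeta\mathbb Z^d$ with $\zeta=1/\lceil\epsilon^{-3}\rceil$. The seed set is $\mathcal D_0\cap\mathcal B$, where $\mathcal B$ is the closed Euclidean ball of radius $1/4$ centered at $-\frac34e_1$.

### 3.1 Constraints with finite-dimensional RKHS

We begin with the simple case in which the features can be chosen freely.

**Theorem 2 (Linear kernel).** *Let $k_g(x,x')=x^Tx'$ on $\mathbb R^d$ with $d\ge2$. Let $\epsilon^2\le\lambda<1/(4d)$ and $\delta\le1/(4K)$. There is a problem with $\lambda_-=\lambda$ and an instance that forces delay*
$$\frac{\sigma^2}{4K^2\epsilon^2}\,(4d\lambda_-)^{-1/\lceil K/d\rceil}.$$

Thus the exponent in Theorem 1 is exact whenever $K\le d$ or $d$ divides $K$. In particular, the dependence of SGP-UCB on $1/(\lambda_-\epsilon^2)$ cannot be improved even with $d$ updates. See Appendix C for the proof.

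**Theorem 3 (Polynomial kernel).** *Consider the cube problem with $k_g(x,x')=\big((1+x^Tx')/(1+d)\big)^p$, so that $d_g=\binom{p+d}{d}$. Let $p\ge C$, $\epsilon\le e^{-Cp}$ and $\delta\le1/8$. One instance forces, for every $K\ge1$, the delay*
$$c\,\epsilon^{-2}\,\lambda_-^{-\min\{1,\,d_g/K\}/(\log p)^C}.$$

This matches the exponent of Theorem 1 for all $K$, up to the factor $(\log p)^C$.

### 3.2 Constraints with infinite-dimensional RKHS

**Theorem 4 (SE kernel).** *Consider the cube problem with $k_g(x,x')=\exp(-\|x-x'\|_2^2/2\ell^2)$. Let $\epsilon$ be sufficiently small, $e^{-1/\epsilon}\le\delta\le1/8$, and $H=\log(1/\epsilon)/\log\log(1/\epsilon)$.*

*(i) For every $K\ge1$, the guarantees of Theorem 1 can be attained with at most $K$ updates and*
$$T'\le\epsilon^{-2}\exp\big(CH\min\{1,H^d/K\}\big)\,\log^C\!\big(T/(\epsilon\delta)\big).$$

*(ii) One instance forces, for every $K\ge1$, the delay*
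$$c\,\epsilon^{-2}\exp\big(H\min\{1,H^d/K\}/(\log H)^C\big).$$

*(iii) For every $\eta>0$ there is $c_\eta>0$ such that, once $\epsilon$ is small enough in terms of $\eta$, one instance forces the delay $\epsilon^{-2}\exp(c_\eta H)$ for every $K\le H^{d-\eta}$.*

Theorems 3 and 4 are proved together in Appendix F.

### 3.3 Constraints sampled from a GP

Now let $f$ and $g$ be independent GP samples. Call an algorithm *$\delta$-safe under the prior* if the event "the seed set is safe and an unsafe action is approved" has probability at most $\delta$.

**Theorem 5 (GP prior).** *Theorems 1 and 4(i) hold under the prior if step 3 uses the posterior given all data so far.*

*Conversely, let $k_f(x,x')=u(x)u(x')$ and $\delta\le\exp(-C\log^{d+1}(1/\epsilon))$. Let $T_0$ be any of the delays in Theorems 3 and 4. For every $K$-update algorithm that is $\delta$-safe under the prior, with probability greater than $3\delta$ the seed set is safe, $x^*$ is linked, and $R_T\ge\frac12\min\{T,\lfloor T_0\rfloor\}$.*

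At $\delta=\exp(-C\log^{d+1}(1/\epsilon))$, the upper bounds grow only by polylogarithmic factors. The same trade-off therefore governs guarantees that hold with probability $1-3\delta$, the form used by Amani et al. (2020). The proof is in Appendix G.

## 4 The Hard Instance

For both kernels, the constraint behaves like a polynomial of degree about $H$, where $H=p$ in the polynomial case. A straight corridor is not hard enough, since on a line such a polynomial has only $H+1$ coefficients. We need a connected safe set that reveals nearly $H^d$ coefficients one after another.

Our safe set is a thin neighborhood of a necklace of nearly $H^d$ ellipsoids. A nonzero polynomial of degree $H$ vanishes on at most $H/2$ of them. However, their sizes decrease so quickly that it can be exponentially small on all of them.

**Scales.** Put $\alpha=1-1/d$ and $\chi=64d$. Choose an integer $s\ge1$, set $\Xi=s\chi^{s+1}$, and choose reals $m,b$ with
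$$m^{\alpha^{s-1}}\ge2^d,\qquad b\ge\Xi\,m\log m.\tag{1}$$
For $0\le i\le s$, define
$$m_i=m^{\alpha^{s-i}},\qquad q_i=\lfloor m_i^{1/d}\rfloor,\qquad L_i=b/m_i,\qquad r_i=e^{-L_i}.$$
Then $m\ge4$ and $L_i\le b/2$. For $i\ge1$ we have $m_i/m_{i-1}=m_i^{1/d}\ge2$, and hence
$$q_i\ge2,\quad q_iL_i\le L_{i-1},\quad q_i^dL_i\le b,\quad L_i\ge\Xi\log m,\quad \frac{r_{i-1}}{r_i}\le e^{-L_{i-1}/2}\le m^{-\Xi}.\tag{2}$$

**Knots.** For $i\in[s]$, define the linear map
$$\Theta_i\nu=r_i\,(\nu_1+q_i\nu_2+\dots+q_i^{d-1}\nu_d,\ \nu_2,\dots,\nu_d).$$
Its inverse has sup-norm operator norm at most $m/r_i$. The *knots* are the points $\sum_{i=1}^s\Theta_i\nu^{(i)}$, with digits $\nu^{(i)}\in\{0,\dots,q_i-1\}^d$.

A *level-$i$ cluster* is the set of knots with prescribed digits $\nu^{(i+1)},\dots,\nu^{(s)}$. Its *base* is $o=\sum_{j>i}\Theta_j\nu^{(j)}$, and it lies in $o+[0,2mr_i]^d$. For $i\ge1$ it splits into $q_i^d$ clusters of level $i-1$, called its *children*.

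The heights of the children's bases differ by nonzero multiples of $r_i$, and $2mr_{i-1}\le r_i/2$. So the children occupy disjoint intervals of heights, separated by gaps of at least $r_i/2$. In particular, all knots have distinct heights, and their number is
$$N=\prod_{i=1}^sq_i^d\ \ge\ \max\{4,\ 2^{-ds}(m/m_0)^d\}.\tag{3}$$
List them as $c_1,\dots,c_N$, with heights $0=u_1<\dots<u_N\le1/8$. Add $c_0=-e_1/2$ and $c_{N+1}=e_1$.

**Beads.** For $0\le j\le N$, let $\pi_j:\mathbb R\to\mathbb R^{d-1}$ be affine with $\pi_j(u_j)=\bar c_j$ and $\pi_j(u_{j+1})=\bar c_{j+1}$. Each of its slopes is at most $4m$ in absolute value. Define
$$E_j(x)=(u-u_j)(u-u_{j+1})+\|\bar x-\pi_j(u)\|_2^2,\qquad \Gamma_j=\{E_j=0\}.$$
In the coordinates $(u,\bar x-\pi_j(u))$, the *bead* $\Gamma_j$ is a sphere with poles $c_j$ and $c_{j+1}$. The *necklace* is $\Gamma=\mathcal B\cup\Gamma_0\cup\dots\cup\Gamma_N\subset\mathcal X$. It is path-connected because $d\ge2$.

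A bead *belongs* to a cluster if both of its poles do. We use four properties.

- **(a)** $\|E_j\|_\infty\le81dm^2\le e^{L_s}/4$.
- **(b)** If $u(z)$ is at distance $w>0$ from $[u_j,u_{j+1}]$, then $E_j(z)\ge w^2$.
- **(c)** The sup-norm distance from $z$ to $\Gamma_j$ is at most $5m|E_j(z)|^{1/2}$.
- **(d)** A bead belonging to a level-$i$ cluster lies within sup-norm distance $3mr_i$ of its base.

For (c), the distance to the sphere in the sheared coordinates is at most $|E_j(z)|^{1/2}$, and undoing the shear costs a factor $1+4m$. The other three properties follow directly from the definitions.

The key lemma separates any family of beads from all points that are not very close to them.

**Lemma 2 (Separation).** *Let $a\ge b$ and $J\subseteq\{0,\dots,N\}$. There is a sum of squares $P\in\mathcal P(3\Xi a)$ such that $P\le e^{-a}$ on $\bigcup_{j\in J}\Gamma_j$, and $P(z)\ge1$ at every $z\in\mathcal D_0$ with $\min_{j\in J}|E_j(z)|\ge e^{-a}$.*

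We apply it to initial segments of the necklace to build barriers, and to the whole necklace to carve out the safe set.

**Lemma 3 (Polynomial barriers).** *There is $G_0\in\mathcal P(200\Xi^2b)$, with $G_0\ge2$ on $\Gamma$, that has the following property. For every $\Lambda\in(0,b/2]$ there are an integer $M\ge Nb/(16\Lambda)$, sets $\mathcal D^w=\mathcal A_0\subseteq\dots\subseteq\mathcal A_M\subseteq\mathcal D_0\cap\{u\le1/8\}$, and polynomials $G_1,\dots,G_M\in\mathcal P(200\Xi^2b)$ such that, for $j\in[M]$,*
$$G_j\ge2\ \text{ on }\mathcal D^w,\qquad |G_j-G_0|\le4e^{-\Lambda}\ \text{ on }\mathcal A_{j-1},\qquad G_j\le-1\ \text{ on }\mathcal D_0\setminus\mathcal A_j.$$

The proofs are in Appendices D and E.

## 5 Comparison to existing algorithms

First consider one-shot expansion with the SE kernel. By Theorem 4(i) and (iii), its optimal cost is $\epsilon^{-2}e^{\Theta(H)}$. The optimal cost still has this form with $H^{d-\eta}$ updates. A moderately staged version of SGP-UCB can therefore improve only the constant in the exponent. Beyond roughly $H^d$ updates the exponent falls like $1/K$, and at $H^{d+1}$ updates the overhead becomes polylogarithmic.

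Next consider batched algorithms. Fix $\delta\le1/8$, take $\epsilon=T^{-1/4}$, and let the reward be linear. Theorem 4(i), followed by the algorithm of Li and Scarlett (2022), gives regret $\sqrt T\,\mathrm{polylog}(T)$ with $O(H^{d+1})$ batches. By Theorem 4(ii), for a large enough $C$, every $\delta$-safe algorithm with at most
$$(\log T)^{d+1}/(\log\log T)^C$$
batches has regret at least $c\sqrt T\,e^{(\log\log T)^2}$ with probability at least $1/2$. Recall that $\gamma_T=O(\log^{d+1}T)$ (Srinivas et al., 2010). Safety thus raises the number of batches from $O(\log\log T)$ to essentially the full information gain.

Finally, SafeOpt and StageOpt allow an update at every round. Theorem 4 shows that polylogarithmically many updates suffice for linked optima, and identifies the power of the logarithm as $d+1$.

## 6 Discussion and future work

We determined the trade-off between the number of safe-set updates and the regret due to safe exploration, up to a factor $(\log H)^C$ in the exponent. We removed this factor for $K\le H^{d-\eta}$, but we do not know whether it can be removed for all $K$. The constants are large, so the results are asymptotic.

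The hard constraint stays close to the threshold throughout the cube. Such functions are rare under the prior, which is why the lower bound in Theorem 5 needs a small $\delta$. The trade-off for typical GP samples at constant $\delta$ is not settled here. Our construction also does not apply to $d=1$, where beads are disconnected.

## A Proof of Theorem 1

**Length and safety.** Every action played in a stage has variance above $v$, and $v\le\sigma^2$. If a stage occupies $n\le T$ rounds, the chain rule for information gain gives $n\log(1+v/\sigma^2)\le2\gamma_T$. Hence $n\le4\sigma^2\gamma_T/v$. Multiplying by $K$ gives $T'$.

We use Theorem 1 of Vakili et al. (2021). It states that if $\|g\|_{k_g}\le1$ and the design is independent of the noise, then for fixed $x$, with probability at least $1-\delta'$, the error of the posterior mean is at most $1+\sqrt{2\log(2/\delta')}$ posterior standard deviations. Each stage's design is fixed given the earlier stages. By a union bound, with probability at least $1-\delta$,
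$$|g(x)-\mu_k(x)|\le\sqrt\beta\,\sigma_k(x)\qquad\text{for all }x\in\mathcal D_0,\ k\in[K].$$
On this event every $S_k$ is safe. We work on this event from now on.

**Progress in each stage.** Suppose a linked action lies outside $S_K$. For each $k$, its linking sequence contains consecutive actions $w_k\in S_k$ and $w'_k\notin S_k$. Since $g(w_k')\ge h+\epsilon$ and $w_k'$ was not approved, $\sigma_k(w_k')>\epsilon/(2\sqrt\beta)$.

We have $\sigma_k(x)=\|\varphi(x)\|_{\mathbf A_k^{-1}}$, where $\mathbf A_k=\mathbf I+\sigma^{-2}\sum\varphi(x_t)\varphi(x_t)^T$ and the sum is over stage $k$. Since $\mathbf A_k\succeq\mathbf I$,
$$\sigma_k(w_k)\ge\sigma_k(w'_k)-\epsilon^2\ge\epsilon/(4\sqrt\beta).$$

Put $\mathbf V_0=\mathbf\Sigma+v\mathbf I$ and $\mathbf V_k=\mathbf V_{k-1}+\varphi(w_k)\varphi(w_k)^T$. The stopping rule gives $\varphi(x)\varphi(x)^T\preceq v\mathbf A_k$ for all $x\in S_{k-1}$. This set contains $\mathcal D^w$ and $w_1,\dots,w_{k-1}$, so $\mathbf V_{k-1}\preceq(k+1)v\mathbf A_k\preceq2Kv\mathbf A_k$. Therefore
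$$\|\varphi(w_k)\|^2_{\mathbf V_{k-1}^{-1}}\ge\frac{\epsilon^2}{32\beta Kv}=8\lambda^{-\rho}.\tag{4}$$

**Contradiction.** If $K\le D$, then $\rho=1$, and (4) with $k=1$ contradicts admissibility.

Otherwise, let $\mathbf G$ be the Gram matrix of the $K$ vectors $\mathbf V_0^{-1/2}\varphi(w_k)$. Its trace is at most $K/\lambda$. Each vector lies within $K^{-1/2}$ of a fixed $D$-dimensional subspace, so the eigenvalues of $\mathbf G$ other than the $D$ largest sum to at most $1$. By (4), the matrix determinant lemma and the AM–GM inequality,
$$(8\lambda^{-\rho})^K\le\det(\mathbf I+\mathbf G)\le e\Big(1+\frac K{D\lambda}\Big)^D\le e^{1+K}\lambda^{-D}.$$
Taking $K$-th roots gives $8\le e^2$, which is false. ∎

## B Proof of Lemma 1

Consider only the updates made before the $n$-th action is played. Let $\iota_j$ be the index of the first update whose set is not contained in $\mathcal A_j$, with $\iota_j=\infty$ if there is none. Then $1\le\iota_0\le\dots\le\iota_M$. Let $\mathcal E_j$ be the event $\iota_{j-1}=\iota_j<\infty$.

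Stop the run just after update $\iota_{j-1}$, or after round $n$ if there is no such update. The stopped run determines $\mathcal E_j$. It contains at most $n$ actions, all in $\mathcal A_{j-1}$. By the chain rule, the KL divergence between its laws under $g_0$ and $g_j$ is at most $n\Delta^2/(2\sigma^2)$.

Under $g_j$, the event $\mathcal E_j$ implies that an unsafe action is approved. Pinsker's inequality now gives
$$\Pr\nolimits_{g_0}(\mathcal E_j)\le\delta_j+\Delta\sqrt n/(2\sigma).$$

If the algorithm plays outside $\mathcal A_M$, then $\iota_M\le K$. The sequence $(\iota_j)$ then has at most $K-1$ strict increases, so at least $M-K+1$ of the events $\mathcal E_j$ occur. Markov's inequality completes the proof. ∎

## C Proof of Theorem 2

Let $r=\sqrt{d\lambda}<1/2$ and $\mathcal D^w=\{re_1,\dots,re_d\}$, so that $\lambda_-=\lambda$. Form $\mathcal D_0$ by adding the vertices of the polygonal path $re_1,e_1,e_2,\dots,e_d$, together with points spaced at most $\epsilon^2$ apart along it.

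Let $\psi_j(x)$ be the sum of coordinates $j,\dots,d$ of $x$. Take $h=-\epsilon$, $g_0=0$ and $f=\psi_d$. Then $x^*=e_d$ is linked.

Put $I=\lceil K/d\rceil$ and $R=(2r)^{-1/I}>1$. For $j\in[d]$ and $0\le i\le I$, define
$$\mathcal A_{j,i}=\{x\in\mathcal D_0:\psi_j(x)\le rR^i\},\qquad g_{j,i}=-\epsilon\psi_j/(rR^i).$$
Each $g_{j,i}$ has norm at most $\epsilon\sqrt d/r\le1$. It keeps the seed set safe and is below $h$ outside $\mathcal A_{j,i}$. For $i\ge1$, we have $|g_{j,i}|\le\epsilon/R$ on $\mathcal A_{j,i-1}$.

A point of $\mathcal A_{j,I}=\{\psi_j\le1/2\}$ is either a seed or precedes $e_j$ on the path. Hence $\mathcal A_{j,I}\subseteq\mathcal A_{j+1,0}$ for $j<d$, and the sets increase in lexicographic order.

Apply Lemma 1 to the first $K$ pairs $(j,i)$ with $i\ge1$, taking $\Delta=\epsilon/R$ and $n=\lfloor\sigma^2R^2/(4K^2\epsilon^2)\rfloor$. Its bound is at most $K\delta+1/4\le1/2$. All these sets lie in $\{f\le1/2\}$, and no round has negative regret. Finally, $R^2=(4d\lambda)^{-1/I}$. ∎

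## D Proof of Lemma 2

The main step treats one point at a time.

**Claim.** *For every $z\in\mathcal X$ there is $Q_z\in\mathcal P(\Xi a)$ with $Q_z(z)=1$ and $|Q_z|\le e^{-a}$ on every bead $\Gamma_j$ for which $|E_j(z)|\ge e^{-a}$.*

We follow $z$ down the hierarchy of clusters. Zeros of high multiplicity suppress the clusters that we do not enter. The remaining beads are few enough to be annihilated exactly.

**Step 1: suppressing clusters.** Let $U_s$ be the cluster of all knots. Given $U_i$ with base $o$, put $\nu(x)=\Theta_i^{-1}(x-o)$. For $n\in[d]$, let $\hat\nu_n$ be an element of $\{0,\dots,q_i-1\}$ nearest to $\nu_n(z)$. Let $U_{i-1}$ be the child with digit $\hat\nu$, and define
$$W_i(x)=\prod_{n=1}^d\ \prod_{\substack{0\le j<q_i\\ j\ne\hat\nu_n}}\frac{\nu_n(x)-j}{\nu_n(z)-j}.$$
Then $W_i(z)=1$. There are fewer than $dq_i$ factors, and each denominator has absolute value at least $1/2$. We bound $W_i$ in three places, using (2).

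On $\mathcal X$, each factor has absolute value at most $6m/r_i\le e^{2L_i}$. Hence
$$\|W_i\|_\infty\le e^{2dL_{i-1}}.\tag{5}$$

On a bead belonging to $U_i$, property (d) gives $|\nu_n(x)|\le3m^2$. Each factor is then at most $8m^2\le m^4$ in absolute value, so
$$|W_i|\le e^{\theta L_{i-1}},\qquad\text{where }\theta=4d/\Xi.\tag{6}$$

Finally, suppose the bead belongs to a child of $U_i$ with digit $\nu'\ne\hat\nu$. Choose $n$ with $\nu'_n\ne\hat\nu_n$. By (d) applied to that child, the factor with $j=\nu_n'$ has absolute value at most $6m^2r_{i-1}/r_i\le m^4e^{-L_{i-1}/2}$. On this bead,
$$|W_i|\le e^{(\theta-1/2)L_{i-1}}\le e^{-L_{i-1}/4}.\tag{7}$$

**Step 2: annihilating the remaining beads.** Call a bead *exposed* if it is $\Gamma_0$ or $\Gamma_N$, or if it joins two different children of some $U_i$. Every other bead belongs, for some $i$, to a child of $U_i$ other than $U_{i-1}$.

Let $Z$ be the product of $E_j/E_j(z)$ over the exposed beads with $|E_j(z)|\ge e^{-a}$. By (a), each factor has sup norm at most $e^{2a}$.

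Most factors are much smaller. Fewer than $q_i^d$ beads join children of $U_i$. Their height intervals have disjoint interiors and lengths at least $r_i/2$. All but at most three of these intervals are therefore at distance at least $r_i/2$ from $u(z)$. For those beads, (a) and (b) bound the factor by $e^{3L_i}$.

Level $i$ thus contributes at most $\exp(6a+3q_i^dL_i)\le e^{9a}$. Including $\Gamma_0$ and $\Gamma_N$, we get
$$\|Z\|_\infty\le e^{13sa},\qquad\deg Z\le2(sm+2)\le a.$$

**Step 3: choosing multiplicities.** Let $\kappa_i=\lceil\chi^isa/L_{i-1}\rceil$. Since $L_{i-1}\le a$,
$$\chi^isa\le\kappa_iL_{i-1}\le2\chi^isa,\qquad\sum_{j\le i}\kappa_jL_{j-1}\le4\chi^isa.$$
Define $Q_z=Z\prod_{i=1}^sW_i^{\kappa_i}$, so that $Q_z(z)=1$. By (5),
$$\log\|Q_z\|_\infty\le(13+8d\chi^s)sa\le\Xi a.$$
Since $q_i\le L_{i-1}$, the degree of $Q_z$ is at most $a+4d\chi^ssa\le\Xi a$.

Now take a bead with $|E_j(z)|\ge e^{-a}$. If it is exposed, $Q_z$ vanishes on it. Otherwise it belongs to a child of some $U_i$ other than $U_{i-1}$, and hence also to $U_{i+1},\dots,U_s$. Use (5) below level $i$, (7) at level $i$, and (6) above level $i$. On this bead,
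$$\log|Q_z|\le sa\Big(13+8d\chi^{i-1}-\frac{\chi^i}4+4\theta\chi^s\Big)\le sa\,(14-8d\chi^{i-1})\le-a.$$
Here we used $\chi=64d$, $4\theta\chi^s\le1/4$ and $d\ge2$. This proves the claim.

**Completing the proof of Lemma 2.** Consider the polynomials $Q_z$ for those $z\in\mathcal D_0$ with $\min_{j\in J}|E_j(z)|\ge e^{-a}$. If there are none, take $P=0$. Otherwise their span has dimension $n\le(\Xi a+1)^d\le e^{a/2}$, because $a\ge\Xi\ge(64d)^2$.

Among them choose $Q^{(1)},\dots,Q^{(n)}$ with the largest absolute determinant in some basis of the span. By Cramer's rule, every $Q_z$ in the family is a combination of these with coefficients in $[-1,1]$.

Put $P=n\sum_i(Q^{(i)})^2$. Cauchy–Schwarz gives $P(z)\ge Q_z(z)^2=1$ at each $z$ under consideration. On the beads indexed by $J$, we have $P\le n^2e^{-2a}\le e^{-a}$. Finally, $\deg P\le2\Xi a$ and $\|P\|_\infty\le e^{a+2\Xi a}$. ∎

## E Proof of Lemma 3

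Let $\tau=e^{-21\Xi b}$. Let $\mathcal T$ be the set of points of $\mathcal D_0$ within sup-norm distance $\tau$ of $\Gamma$.

**Step 1: carving out the necklace.** Apply Lemma 2 to all the beads with $a=44\Xi b$, and call the result $F$. By (c), a grid point outside $\mathcal T$ has $|E_j|\ge(\tau/5m)^2\ge e^{-a}$ for every $j$. Hence $F\ge1$ on $\mathcal D_0\setminus\mathcal T$.

Let $E(x)=\|x+\frac34e_1\|_2^2-\frac1{16}$. This function is nonpositive exactly on $\mathcal B$. It is at least $\tau/2$ on $\mathcal D_0\setminus\mathcal T$ and at most $d+3$ on $\mathcal X$. Put $G_0=3-8EF/\tau$. Then
$$G_0\ge3\ \text{ on }\mathcal B,\qquad G_0\le3\ \text{ outside }\mathcal B,\qquad G_0\le-1\ \text{ on }\mathcal D_0\setminus\mathcal T.\tag{8}$$
On the beads, $G_0\ge3-8(d+3)e^{-23\Xi b}\ge2$.

**Step 2: a barrier at each knot.** Fix $2\le j\le N-1$. Apply Lemma 2 with $J=\{0,\dots,j-1\}$ and $a=b$ to obtain $P$. By (b), a point with $u\ge u_{j+1}$ has $E_i\ge r_1^2/4\ge e^{-b}$ for all $i\in J$. So $P\ge1$ at all such grid points. Define
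$$P_j=P\cdot\Big(\frac{1+u}{1+u_{j+1}}\Big)^{\lceil6\Xi b\rceil}\in\mathcal P(10\Xi b).$$
This polynomial is nonnegative on $\mathcal X$. The new factor is at most $1$ for $u\le u_{j+1}$, at least $1$ for $u\ge u_{j+1}$, and at most $2^{-6\Xi b}$ on $\mathcal B$. Consequently $P_j\le e^{-b}$ on $\mathcal B\cup\Gamma_0\cup\dots\cup\Gamma_{j-1}$.

Since $\tau<r_1/2$, every point of $\mathcal T$ with $u\le u_{j-1}$ is within $\tau$ of that union. Markov's polynomial inequality states that $\|\partial_iQ\|_\infty\le(\deg Q)^2\|Q\|_\infty$. It shows that $P_j$ is $e^{20\Xi b}$-Lipschitz on $\mathcal X$ in the sup norm. Therefore
$$P_j\le2e^{-b}\ \text{ on }\mathcal T\cap\{u\le u_{j-1}\},\qquad P_j\ge1\ \text{ on }\mathcal D_0\cap\{u\ge u_{j+1}\}.\tag{9}$$

**Step 3: subdividing the barriers.** Let $I=\lfloor b/(2\Lambda)\rfloor\ge b/(4\Lambda)$. For even $j\in[2,N-1]$ and $0\le i\le I$, put
$$\psi_{j,i}=e^{(I-i)\Lambda}P_j,\qquad\mathcal A_{j,i}=\{x\in\mathcal T:\psi_{j,i}(x)<1\},\qquad G_{j,i}=G_0-4\psi_{j,i}.$$
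By (9) and $I\Lambda\le b/2$,
$$\mathcal D^w\subseteq\mathcal T\cap\{u\le u_{j-1}\}\subseteq\mathcal A_{j,0}\subseteq\dots\subseteq\mathcal A_{j,I}\subseteq\mathcal T\cap\{u<u_{j+1}\}.$$

Start with $\mathcal A_0=\mathcal D^w$ and list the sets with $i\ge1$ in lexicographic order. This gives an increasing sequence inside $\{u\le1/8\}$, in which the predecessor of $\mathcal A_{j,i}$ is contained in $\mathcal A_{j,i-1}$. Its length is $M=I\lfloor(N-1)/2\rfloor\ge Nb/(16\Lambda)$.

We check the three required properties.

- On $\mathcal D^w$, we have $G_{j,i}\ge3-4e^{-b/2}\ge2$.
- On $\mathcal A_{j,i-1}$, we have $0\le\psi_{j,i}=e^{-\Lambda}\psi_{j,i-1}\le e^{-\Lambda}$.
- Let $x\in\mathcal D_0\setminus\mathcal A_{j,i}$. If $x\notin\mathcal T$, then $G_{j,i}(x)\le G_0(x)\le-1$. If $x\in\mathcal T$, then $x\notin\mathcal B$ and $\psi_{j,i}(x)\ge1$, so (8) gives $G_{j,i}(x)\le-1$.

Finally, $F\in\mathcal P(132\Xi^2b)$ and $\psi_{j,i}\in\mathcal P(11\Xi b)$. Hence $G_0$ and all the $G_{j,i}$ lie in $\mathcal P(200\Xi^2b)$. ∎

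## F Proof of Theorems 3 and 4

For the polynomial kernel, put $H=p$ and $\omega=1$. For the SE kernel, put $\omega(x)=\exp((d-\|x\|_2^2)/2\ell^2)$. In both cases $1\le\omega\le C$ on $\mathcal X$, and $H$ is large.

The feature map is $p$-Lipschitz in the first case and $(1/\ell)$-Lipschitz in the second. Thus points of $\mathcal X$ within sup-norm distance $2\zeta$ have features within distance $\epsilon^2$.

We first record three standard estimates.

**RKHS norms.** Expanding in tensor Chebyshev polynomials shows that the absolute coefficients of a polynomial $P$ of degree at most $n$, with $n\ge1$, sum to at most $C^n\|P\|_\infty$. For the polynomial kernel, each monomial of degree at most $p$ has norm at most $(1+d)^{p/2}$. Hence $\|P\|_{k_g}\le C^p\|P\|_\infty$ when $\deg P\le p$.

For the SE kernel, the functions $e^{-\|x\|_2^2/2\ell^2}x^{\mathbf j}/(\ell^{|\mathbf j|}\sqrt{\mathbf j!})$ form an orthonormal basis of the RKHS, and we take them as the coordinates of $\varphi$. Hence $\|\omega P\|_{k_g}\le C^nn^{n/2}\|P\|_\infty$.

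We have $\epsilon\le e^{-Cp}$ in the first case and $H\log H\le\log(1/\epsilon)$ in the second. In both cases, therefore,
$$\|\epsilon\,\omega P\|_{k_g}\le1\qquad\text{for all }P\in\mathcal P(H).\tag{10}$$

**Truncation.** For the SE kernel, the coordinates of $\varphi(x)$ of degree above $n=\lceil7H\rceil$ have squared norm at most
$$(d/\ell^2)^{n+1}/(n+1)!\le\epsilon^6.\tag{11}$$

**Extrapolation.** If $\deg P\le n$ and $1\le n\le8H$, then
$$\|P\|_\infty^2\le C^n\,\frac1{|\mathcal D^w|}\sum_{x\in\mathcal D^w}P(x)^2.\tag{12}$$
To see this, take a cubic block of grid points in $\mathcal D^w$, of side at least $c$, whose number of points per axis is a multiple of $n+1$. It contains a constant fraction of $\mathcal D^w$. It splits into subgrids with $n+1$ equally spaced points per axis and spacing at least $c/n$.

The univariate Lagrange polynomials of such a subgrid are bounded on $[-1,1]$ by $(2n/c)^n/(j!(n-j)!)\le C^n$. Interpolate $P$ on each subgrid, apply Cauchy–Schwarz, and average over the subgrids. This gives (12).

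For the polynomial kernel, (12) and the norm bound imply $\lambda_-\ge e^{-Cp}$.

**Proof of Theorem 4(i).** We may assume $K\le H^{d+1}$, since otherwise we use only $\lfloor H^{d+1}\rfloor$ updates. For small $\epsilon$, the conditions on $\epsilon$ in Theorem 1 hold.

Take $n=\lceil7H\rceil$, $D=\binom{n+d}d\le CH^d$ and $\lambda=e^{-C'H}$, where $C'$ is a large constant. Then $v/K\ge\epsilon^6$ for small $\epsilon$, so (11) gives the second admissibility condition.

For the first condition, $\|\varphi(x)\|_{(\mathbf\Sigma+v\mathbf I)^{-1}}$ is the supremum of $\phi(x)$ over RKHS functions $\phi$ with
$$v\|\phi\|_{k_g}^2+\frac1{|\mathcal D^w|}\sum_{x'\in\mathcal D^w}\phi(x')^2\le1.$$
By (11), such a $\phi$ is uniformly within $\epsilon^3/\sqrt v\le1$ of $\omega P$ for some $P$ of degree at most $n$. The average of $P^2$ over the seed set is then at most $4$. By (12), $|\phi|\le e^{CH}$ on $\mathcal X$, with $C$ independent of $C'$.

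So $(D,\lambda)$ is admissible when $C'\ge2C$. Theorem 1 and $\gamma_T=O(\log^{d+1}T)$ give (i).

**Completing the lower bounds.** Given $s$, set
$$b=\frac H{200\Xi^2},\qquad m=\frac b{\Xi\log H},\qquad\Lambda=\frac b{32}\min\{1,N/K\}.$$
The second condition in (1) holds because $m\le H$. We check the first one below, when choosing $s$.

Lemma 3 supplies $M\ge2K$ barriers. Let $g_j=\epsilon\omega G_j$ and $f(x)=u(x)$. By (10), every $g_j$ has norm at most $1$. Each keeps the seed set safe, and $g_0$ does not depend on $K$.

Follow a path in $\Gamma$ from the center of $\mathcal B$ to $e_1$, and round it to the grid. Consecutive rounded points have features within $\epsilon^2$, and each satisfies $g_0\ge2\epsilon-\epsilon^2\ge3\epsilon/2$. Hence $x^*=e_1$ is linked. It maximizes $f$ over all of $\mathcal X$, so no round has negative regret.

Apply Lemma 1 with $\Delta=C\epsilon e^{-\Lambda}$ and $n=\lfloor\sigma^2/(16\Delta^2)\rfloor$. Its bound is at most $2(\delta+1/8)\le1/2$. Each action in $\mathcal A_M$ has regret at least $7/8$. The instance therefore forces the delay
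$$c\,\epsilon^{-2}\exp\Big(\frac b{16}\min\{1,N/K\}\Big).\tag{13}$$
It remains to choose $s$.

*All values of $K$.* Let $s$ be the largest integer with $H^{\alpha^{s-1}}\ge4^d$. Then $s\le C\log\log H$, so $\Xi$ and $2^{ds}$ are at most $(\log H)^C$. For large $H$ we get $m\ge\sqrt H$, which verifies (1). Maximality of $s$ gives $m_0<4^d$. By (3),
$$b\ge H/(\log H)^C,\qquad N\ge H^d/(\log H)^C.$$
Now (13) proves Theorem 4(ii). It also proves Theorem 3, since $\log(1/\lambda_-)\le Cp$ and $d_g\le Cp^d$.

*The range $K\le H^{d-\eta}$.* Fix $s$ with $d\alpha^s<\eta$. Then $\Xi$ is a constant depending on $\eta$ and $d$, and (1) holds for large $H$. By (3), $N$ is at least a constant times $(H/\log H)^{d-d\alpha^s}$, which eventually exceeds $H^{d-\eta}$. Since $b$ is a constant multiple of $H$, (13) proves Theorem 4(iii). ∎

## G Proof of Theorem 5

**Upper bounds.** Under the prior, the posterior given all data up to the end of stage $k$ is Gaussian. A Gaussian tail bound and a union bound give the confidence event of Appendix A for this posterior. Its variance is at most the variance $\sigma_k^2$ computed from stage $k$ alone. An unapproved action in $\mathcal D_\epsilon^{\rm s}$ therefore still has $\sigma_k>\epsilon/(2\sqrt\beta)$, and the rest of the proof is unchanged.

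**Lower bounds.** Write $f=\vartheta u$ with $\vartheta\sim\mathcal N(0,1)$. Let $\xi\sim GP(0,k_g)$ be independent of $\vartheta$, and put
$$\Omega=\Big\{\vartheta\ge1,\ \max_{\mathcal D_0}|\xi|\le\epsilon/2\Big\},\qquad p_0=\Pr(\Omega).$$

We first bound $p_0$. Expand $\xi$ in the coordinates of $\varphi$, with independent standard normal coefficients. There are $D\le CH^d$ coefficients of degree at most $\lceil7H\rceil$. With probability at least $(c\epsilon/\sqrt D)^D$, all of them are at most $\epsilon/(4\sqrt D)$ in absolute value, and then they contribute at most $\epsilon/4$.

The remainder is independent of these coefficients, and it is zero for the polynomial kernel. For the SE kernel, (11) and a union bound show that it is at most $\epsilon/4$ on $\mathcal D_0$ with probability at least $1/2$. Hence $\log(1/p_0)\le C\log^{d+1}(1/\epsilon)$, and the hypothesis on $\delta$ gives $\delta\le p_0^2/200$.

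Let $g_0,\dots,g_M$ be as in Appendix F. By the Cameron–Martin formula, the density of $g_j+\xi$ with respect to the prior has second moment at most $\exp(\|g_j\|_{k_g}^2)\le e$. By Cauchy–Schwarz, every event $\mathcal E$ concerning $f$, $g$ and the run satisfies
$$\Pr\nolimits_{g=g_j+\xi}(\mathcal E)\le\sqrt{e\,\Pr\nolimits_{g=\xi}(\mathcal E)}.\tag{14}$$

On $\Omega$, the functions $g_j+\xi$ keep the seed set safe and satisfy the hypotheses of Lemma 1, with the same sets and the same $\Delta$. Moreover, $e_1$ is optimal and linked for $g_0+\xi$. By (14), the conditional mean of each $\delta_j$ given $\Omega$ is at most $\sqrt{e\delta}/p_0\le1/8$.

Average the bound of Lemma 1 over $\Omega$. It follows that the event in the theorem has probability at least $p_0/2$ when $g=g_0+\xi$. Applying (14) once more, its probability under the prior is at least $p_0^2/(4e)>3\delta$. ∎
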